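# How Many Rounds Can One Run Audit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tight one-run privacy audits compare an attack on $n$ canaries with an ideal experiment made of $n$ independent channels. We determine when this comparison is sound for algorithms that add Gaussian noise to $R$ adaptively chosen queries, assuming nothing about the queries except their sensitivity. The worst-case probability that an attack beats the ideal experiment by a fixed margin is $\exp(-\Theta(n^{1/2^R}))$, with constants independent of $R$. The order-statistics audit therefore has a sharp threshold at $R=\log_2\ln n$ rounds. Below the threshold it is asymptotically sound, with no independence assumption. Above it, a correctly calibrated algorithm can be falsely accused with probability arbitrarily close to one. Poisson sub-sampling removes this threshold: the exponent is then of order $\sqrt n$ for every fixed $R$, and soundness persists for polynomially many rounds.

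**Index Terms:** Privacy Audit, Gaussian Mechanism, Adaptive Composition, Strong Converse

## 1. Introduction

A privacy audit turns a successful membership attack into evidence against a differential privacy (DP) claim. Training is expensive, so it is attractive to plant many canaries and run the algorithm only once [2]. The guesses then share one output and may be dependent. The auditor must ask whether a correct algorithm could have leaked on many canaries at once by chance.

Xiang et al. [1] obtain tight empirical bounds by computing the p-value in an ideal experiment, where each canary has its own independent channel. Their justification uses an assumption on the joint law of the guessing errors. They note that the conclusion fails for a mechanism that occasionally publishes its whole input, and they regard such mechanisms as artificial. An auditor cannot check a joint law from one run. A guarantee that follows from the way the algorithm is built would be more useful.

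The most common way to build a private algorithm is to compute a query of bounded sensitivity, add Gaussian noise, and repeat. We ask whether that structure alone makes independent channels the worst case.

**Contribution.** The answer depends on the number of rounds, and we find the dependence.

*The worst-case tail.* For $R$ rounds of arbitrary queries, in any dimension and against any attack, the worst-case probability of beating independent channels by a fixed margin is $\exp(-\Theta(n^{1/2^R}))$ (Theorem 1). Each round takes a square root of the exponent. To our knowledge this is new even for a single Gaussian mechanism.

*Sub-sampling stops the decay.* With fresh Poisson batches, the exponent is of order $\sqrt n$ for every fixed $R$, and the probability vanishes for all $R\le n^{1/13}$ (Theorem 2). This covers DP-SGD [8] with arbitrary canaries. It also covers steps that are not sums of per-example terms, such as clipping the gradient of a whole batch.

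*A sharp threshold for the audit.* Without sub-sampling, the audit of [1] is asymptotically sound if $\log_2\ln n-R\to\infty$. If $R-\log_2\ln n\to\infty$, its worst-case probability of a false accusation tends to one (Theorem 3).

## 2. Preliminaries

### 2.1 Differential Privacy

An algorithm is $\mu$-GDP if its outputs on adjacent datasets are at least as hard to tell apart as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. Adding $\mathcal N(0,I_d)$ to a query of $\ell_2$-sensitivity $\mu_t$ is $\mu_t$-GDP. An adaptive composition of such steps is $\mu$-GDP with $\mu^2=\sum_t\mu_t^2$ [7].

We write $\varphi$ and $\Phi$ for the standard normal density and c.d.f.

### 2.2 Privacy Audit

The auditor draws $B$ uniformly from $\{0,1\}^n$ and includes canary $i$ when $B_i=1$. After one run, an attack releases $r=\lceil\gamma n\rceil$ guesses, where $\gamma\in(0,1]$ is fixed. Let $T$ be the number of wrong guesses.

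In the ideal experiment for $\mu$-GDP, each bit is observed separately as $\mathcal N(\mu B_i,1)$. The $r$ guesses with the largest absolute log-likelihood ratios are released. Let $p_\mu(u)$ be the probability of at most $u$ errors there. At level $\alpha\in(0,1)$, the order-statistics audit [1] reports
$$\hat\mu=\sup\{\mu'>0:\ p_{\mu'}(T)\le\alpha\},\qquad \sup\emptyset=0.$$

Give each score a positive sign if its guess is right and a negative sign otherwise. Suppose the signed scores are i.i.d. with a continuous, strictly increasing c.d.f. $G$. By the Glivenko–Cantelli theorem, in probability,
$$T/n\to G(-z),\quad\text{where } z\ge0 \text{ solves } G(-z)+1-G(z)=\gamma. \tag{1}$$
In the ideal experiment this limit is the solution $\mathrm{err}(\mu)\in(0,\gamma/2)$ of
$$\Phi^{-1}(\gamma-\mathrm{err})-\Phi^{-1}(\mathrm{err})=\mu .$$
So $\mathrm{err}$ is smooth and has a negative derivative. Raising all signed scores by the same amount cannot increase the error count, so $p_\mu(u)$ is nondecreasing in $\mu$. Hence, for fixed $\mu',\eta>0$ and all large $n$,
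$$T/n\ge \mathrm{err}(\mu')+\eta\ \Rightarrow\ \hat\mu\le\mu',\qquad T/n\le \mathrm{err}(\mu')-\eta\ \Rightarrow\ \hat\mu\ge\mu'. \tag{2}$$

### 2.3 Two Inequalities

The Donsker–Varadhan inequality states that, for bounded $g$,
$$\mathbb E_Q\,g\le\ln\mathbb E_P\,e^{g}+\mathrm{KL}(Q\|P). \tag{3}$$

We also use the following case of Borell's reverse hypercontractivity [9]. Let $\tau\in(0,1)$, let $Z,Z'$ be independent standard Gaussian vectors, and let $f$ be bounded above and away from zero. Then
$$\mathbb E_Z\ln\mathbb E_{Z'}f\big(\sqrt{1-\tau}\,Z+\sqrt\tau Z'\big)\ \ge\ \tau^{-1}\ln\mathbb E\,f(Z)^\tau. \tag{4}$$

## 3. Related Work

Steinke et al. [2] proved that one-run audits are valid under $(\varepsilon,\delta)$-DP, and suggested algorithm-specific analysis as a route to tighter bounds. Mahloujifar et al. [3] gave a tail bound valid for all $f$-DP mechanisms. Both leave a gap on the Gaussian mechanism in the experiments of [1].

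Tighter audits assume more about the canaries. The tight bounds of [4] require independent guesses, and [1] uses the assumption described above. Agrawal et al. [6] audit real-valued scores under an independent Gaussian score model. Keinan et al. [5] characterize how much a one-run attack can detect under pure DP, and identify interference as an obstacle to power. We study whether dependence can create false evidence.

Our upper bounds are strong converses in the sense of information theory. Smoothing by reverse hypercontractivity is the method of Liu, van Handel and Verdú [10]. Conditioning on success and tracking relative entropy is the change-of-measure method [11]. We also use the exponential mechanism [12] inside the proof. The new steps are a smoothing kernel that does not know the input, and its use to remove one round at a time.

Our lower bounds use an idea of Leeman and Manurangsi [13], developed for a question of Steinke [14]. Gaussian queries can find the best of roughly $e^{g^2}$ candidates when it leads by $g$, and random thinning creates such leads. Lemma 2 combines this idea with the exponential-race representation of a channel [15]. Our contribution there is the application to auditing.

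## 4. Motivation & Method Overview

Privacy alone implies that no attack beats independent channels on average. An audit needs this with high probability. The danger is an algorithm that usually leaks a little less than allowed and sometimes leaks more, on all canaries together.

Gaussian noise appears to rule this out, but a nonlinear query can make one random event relevant to every canary. A later query can then enlarge its effect. We need to know how fast such an effect can grow.

**Method overview.**

1. We turn an attack on $R$ rounds and $n$ canaries into an attack on $R-1$ rounds and about $\sqrt n$ canaries. With no rounds left, Hoeffding's inequality applies.
2. We show that each square root is necessary. A chance lead of size $g$ has probability about $e^{-g}$, and one round turns it into a lead of order $g^2$.
3. Under sub-sampling, each new batch has independent coordinates once we condition on the secret bits. We apply the one-round bound separately at each step, so the square roots do not accumulate.

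## 5. Methodology

### 5.1 Audit Framework

**Definition 1 (Gaussian algorithm).** Fix a schedule $\mu_1,\dots,\mu_R\ge0$ and a sampling rate $q\in(0,1]$. The algorithm has public coins $\omega$, independent of $B$. In round $t$:

1. It uses $(\omega,Y_{<t})$ to choose, measurably, a query $F_t:\{0,1\}^n\to\mathbb R^d$. The query satisfies $\|F_t(x)-F_t(x')\|\le\mu_t$ whenever $x,x'$ differ in one coordinate.
2. It draws a secret batch $X_{t,i}=B_i\xi_{t,i}$, with fresh independent $\xi_{t,i}\sim\mathrm{Bernoulli}(q)$.
3. It publishes $Y_t=F_t(X_t)+Z_t$, with fresh $Z_t\sim\mathcal N(0,I_d)$.

The transcript is $Y=(\omega,Y_1,\dots,Y_R)$. We put $\mu^2=\sum_t\mu_t^2$ and $\bar\mu=\max(1,\mu_1,\dots,\mu_R)$.

The dimension $d$ is arbitrary. Non-canary data and their sampling are absorbed into the queries and coins, as is any randomness of the attack.

**Definition 2 (Loss and base channel).** An *action* is a pair $a=(a(0),a(1))\in[0,1]^2$, giving the loss for each value of a bit. Fix a finite action set $\mathcal A$ that contains the two guesses $(0,1)$ and $(1,0)$. A *decoder* maps $Y$ to actions $A_1,\dots,A_n\in\mathcal A$. Its loss is
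$$L=\frac1n\sum_i A_i(B_i).$$
The *base channel* maps a single bit $b$ to $(\mu_tb\,\xi_t+Z_t)_{t\le R}$, with independent scalar noises. Let $V$ be its Bayes loss for a uniform bit.

For $q=1$ the base channel is equivalent to $\mathcal N(\mu b,1)$, so $V$ depends on the schedule only through $\mu$.

**Filtering is a special case.** Choose $z$ so that the absolute log-likelihood ratio of the base channel exceeds $z$ with probability $\gamma$. Take the two guesses together with an abstention $(\kappa,\kappa)$, where $\kappa=1/(1+e^z)$. The Bayes rule abstains exactly below the threshold $z$. Thus $V=\mathrm{err}+\kappa(1-\gamma)$, where $\mathrm{err}$ is the limiting error fraction of the ideal experiment. Any attack that releases $r$ guesses has $L\le T/n+\kappa(1-\gamma)$. Therefore
$$T/n\le\mathrm{err}-\eta\quad\Rightarrow\quad L\le V-\eta. \tag{5}$$

### 5.2 Round Reduction

The first lemma transfers success under an unusual law $Q$ to an ordinary Gaussian observation with a nearby mean. One kernel works for all possible means.

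**Lemma 1 (Smoothing without the input. Proof in Appendix B.1).** Let $\mathcal C\subset\mathbb R^d$ have at most $2^n$ points, and let $\tau\in(0,1)$. There is a Markov kernel $K$ on $\mathbb R^d$, depending only on $\mathcal C$ and $\tau$, such that for all $u,u'\in\mathcal C$, all bounded measurable $g$ and all laws $Q$,
$$\mathop{\mathbb E}_{W\sim\mathcal N(u',I_d)}\big[-\ln (Ke^{-g})(W)\big]\le\mathbb E_Q\,g+\frac{4\,\mathrm{KL}(Q\|\mathcal N(u,I_d))+2\|u-u'\|^2}{\tau}+17\tau n.$$

We state the resulting bound in the generality needed for sub-sampling.

**Proposition 1 (Proof in Appendix B.2).** Let $q=1$. Allow the bits to be independent with arbitrary laws, and let canary $i$ have its own nonempty compact action set $\mathcal A_i\subset[0,1]^2$. Let $V$ be the average of the $n$ Bayes losses over the base channel. For every Gaussian algorithm, decoder and $\eta\in(0,1]$, any event $\mathcal E$ with $\mathbb E[L\mid\mathcal E]\le V-\eta$ satisfies
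$$\Pr[\mathcal E]\le2\exp\!\big(-10^{-12}\,\eta^6\,\bar\mu^{-2}\,n^{1/2^R}\big).$$

**Proof sketch.** Hide a random set of about $\sqrt n$ bits and reveal the rest. To guess one hidden bit, rerun the last query with the other hidden bits set to zero. The squared shift of its mean is a small multiple of $n$, which Lemma 1 can absorb. The rerun depends on only one unknown bit, so it is a post-processing of that bit's own Gaussian channel. We absorb this channel into the action set and are left with $R-1$ rounds.

### 5.3 The Worst-Case Tail

For the lower bound, let $P_x(y)\propto e^{-\varepsilon\, d_H(x,y)}$ be randomized response on $\{0,1\}^n$, where $d_H$ is Hamming distance. Draw public i.i.d. standard exponentials $E_y$ and put
$$s_y(x)=\ln P_x(y)-\ln E_y.$$
Each $s_y$ has sensitivity $\varepsilon$. Let $y^*(x)$ maximize $s_y(x)$, and let $\mathrm{gap}(x)$ be its lead over the runner-up.

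**Lemma 2 (Amplifying a lead. Proof in Appendix B.3).** For every $x$ we have $y^*(x)\sim P_x$, and $\Pr[\mathrm{gap}(x)\ge g\mid y^*(x)]\ge e^{-g}$ for all $g\ge0$.

Now let $a\ge1$, $u\ge\max(2,n^{1/2^R})$ and $g=4au$. There is an $R$-round Gaussian algorithm with $q=1$ and $\mu_t^2=96\,\varepsilon^22^{-t}/a$ whose output $\hat y$ satisfies, for every input $x$,
$$\Pr[\mathrm{gap}(x)\ge g,\ \hat y\ne y^*(x)]\le4e^{-4g}.$$

**Theorem 1 (Worst-case tail. Proof in Appendix B.4).** Let $q=1$. Fix $\mu>0$, an action set, and $0<\eta<V$. There are $c,C>0$ such that for all $n,R\ge1$,
$$\exp\!\big(-C\,n^{1/2^R}\big)\ \le\ \sup\Pr[L\le V-\eta]\ \le\ 2\exp\!\big(-c\,n^{1/2^R}\big).$$
The supremum is over all decoders and all $R$-round Gaussian algorithms with $\sum_t\mu_t^2=\mu^2$.

### 5.4 Tail Bound with Sub-sampling

Lemma 2 queries the same input in every round. Fresh batches prevent that, and no other strategy can replace it.

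**Theorem 2 (Sub-sampled algorithms. Proof in Appendix B.5).** There is an absolute constant $c>0$ such that, for every Gaussian algorithm with $q<1$, every decoder and every $\eta\in(0,1]$,
$$\Pr[L\le V-\eta]\le\frac{30R}{\eta}\exp\!\left(-c\,\frac{\eta^{12}(1-q)^6}{R^6\,\bar\mu^2}\,\sqrt n\right).$$
The order $\sqrt n$ is optimal. Fix $q<1$, $R$, a positive schedule and the filtering action set. For each sufficiently small $\eta>0$ there is $C$ such that, for all large $n$, some algorithm and decoder have $\Pr[L\le V-\eta]\ge e^{-C\sqrt n}$.

For fixed $q,\eta,\bar\mu$, the upper bound tends to zero uniformly over $R\le n^{1/13}$. By (5), it applies to the error count of any attack that releases $r$ guesses.

## 6. Evaluation of the Order-Statistics Audit

We evaluate the audit of [1] analytically. Fix $\mu>0$, $\gamma\in(0,1]$ and $\alpha\in(0,1)$. Define
$$S_{n,R}(\eta)=\sup\Pr[\hat\mu>\mu+\eta],$$
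where the supremum is over all attacks and all $R$-round Gaussian algorithms with $q=1$ and $\sum_t\mu_t^2=\mu^2$. Every such algorithm is $\mu$-GDP, so the event is a false accusation.

**Theorem 3 (Sharp threshold. Proof in Appendix B.6).** Let $n\to\infty$ and $R=R(n)$.

1. If $\log_2\ln n-R\to\infty$, then $S_{n,R}(\eta)\to0$ for every $\eta>0$.
2. If $R\ge\log_2\ln n$, then $\liminf_n S_{n,R}(\eta)>0$ for every $\eta>0$, however large.
3. If $R-\log_2\ln n\to\infty$, then $\lim_{\eta\downarrow0}\liminf_n S_{n,R}(\eta)=1$.

**Intuition.** Part 3 is a gambler's doubling strategy. The algorithm spends a little budget to test for a chance lead. If it finds none, it doubles the stake and tries again. The first lead it finds is amplified by Lemma 2, and the resulting leakage outweighs all the budget spent so far. Expected leakage still obeys the privacy guarantee, because the rare run with no win loses the most.

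**Scope.** Our soundness results allow a vanishing margin. They do not assert that the ideal p-value is exact at finite $n$, and our constants are too conservative for practical calibration. The lower-bound algorithms take exponential time and use nonlinear queries. They show what sensitivity and Gaussian noise alone cannot guarantee, and they are not attacks on standard DP-SGD.

## 7. Conclusion

Gaussian noise justifies the comparison with independent channels up to $\log_2\ln n+O(1)$ rounds, and no further. The worst-case tail exponent loses one square root per round. Poisson sub-sampling limits the loss to a single square root, so it improves the reliability of an audit as well as the privacy of the algorithm. We leave open the best dependence on $R$ in Theorem 2, and whether efficient queries can attain the lower bounds.

## References

[1] Z. Xiang, T. Wang, H. Xiao, Y. Tian, D. Wang. Tight privacy audit in one run. arXiv:2509.08704.

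[2] T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. NeurIPS, 2023.

[3] S. Mahloujifar, L. Melis, K. Chaudhuri. Auditing $f$-differential privacy in one run. arXiv:2410.22235.

[4] Z. Xiang, T. Wang, D. Wang. Privacy audit as bits transmission: (Im)possibilities for audit by one run. arXiv:2501.17750.

[5] A. Keinan, M. Shenfeld, K. Ligett. How well can differential privacy be audited in one run? arXiv:2503.07199.

[6] A. Agrawal, Y. Wei, J. Singh, M. Magdon-Ismail, V. Zikas. Let's ask Gauss: Improved one-run privacy auditing. arXiv:2606.12733.

[7] J. Dong, A. Roth, W. Su. Gaussian differential privacy. J. R. Stat. Soc. B, 2022.

[8] M. Abadi et al. Deep learning with differential privacy. CCS, 2016.

[9] C. Borell. Positivity improving operators and hypercontractivity. Math. Z. 180, 1982.

[10] J. Liu, R. van Handel, S. Verdú. Second-order converses via reverse hypercontractivity. arXiv:1812.10129.

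[11] H. Tyagi, S. Watanabe. Strong converse using change of measure arguments. IEEE Trans. Inf. Theory, 2020.

[12] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[13] E. Leeman, P. Manurangsi. Nearly-optimal private selection via Gaussian mechanism. arXiv:2511.06871.

[14] T. Steinke. Open problem: Selection via low-sensitivity queries. DifferentialPrivacy.org, 2025.

[15] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.

## Appendix A. Audit Implementation

Take as the null hypothesis that the output is a post-processing of a Gaussian algorithm with the claimed schedule and sampling rate. Fix an action set and compute $V$. Choose $\eta_n$ so that the bound in Proposition 1 or Theorem 2 is at most $\alpha$. Reject when $L\le V-\eta_n$, and never reject if no such $\eta_n$ exists.

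This test has level $\alpha$ for every $n$ and every attack. In the sound regimes one can take $\eta_n\to0$, so every fixed improvement over $V$ is eventually detected. A rejection refutes the claimed Gaussian specification. That specification is a stronger hypothesis than the $f$-DP guarantee it implies.

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Let $c(w)$ be a point of $\mathcal C$ nearest to $w$, with ties broken in a fixed order. Put $\beta=\sqrt{1-\tau}$ and
$$K(w,\cdot)=\mathcal N\big(\beta w+(1-\beta)c(w),\,\tau I_d\big),\qquad K'(w,\cdot)=\mathcal N\big(\beta w+(1-\beta)u',\,\tau I_d\big).$$
Cauchy–Schwarz, applied to the Gaussian likelihood ratio, gives for $f>0$
$$\ln\mathbb E_{\mathcal N(v,sI_d)}f\ \ge\ 2\ln\mathbb E_{\mathcal N(v',sI_d)}\sqrt f-\|v-v'\|^2/s. \tag{6}$$
Since $1-\beta\le\tau$, this yields
$$\ln(Ke^{-g})(w)\ge2\ln(K'e^{-g/2})(w)-\tau\|c(w)-u'\|^2.$$
Applying (4), then (6), then (3),
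$$\begin{aligned}
\mathbb E\ln(K'e^{-g/2})(W)&\ge\tau^{-1}\ln\mathbb E_{\mathcal N(u',I_d)}e^{-\tau g/2}\\
&\ge\tau^{-1}\big(2\ln\mathbb E_{\mathcal N(u,I_d)}e^{-\tau g/4}-\|u-u'\|^2\big)\\
&\ge-\tfrac12\mathbb E_Q\,g-\tau^{-1}\big(2\,\mathrm{KL}(Q\|\mathcal N(u,I_d))+\|u-u'\|^2\big).
\end{aligned}$$

It remains to show $\mathbb E\|c(W)-u'\|^2\le17n$. Write $W=u'+Z$. The nearest-point property gives $\|c(W)-u'\|^2\le2\langle Z,c(W)-u'\rangle$. So $\|c(W)-u'\|^2\le4\max_v\langle Z,v\rangle^2$, where $v$ ranges over at most $2^n$ fixed unit vectors. Since $\mathbb E\,e^{\langle Z,v\rangle^2/4}=\sqrt2$, Jensen's inequality bounds the expectation by $16\ln(2^n\sqrt2)\le17n$. ∎

### B.2 Proof of Proposition 1

Fix $\theta\in(0,1/2]$ and an integer $k\ge1$. Keep $\bar\mu$ fixed throughout, and put
$$D=\lceil\bar\mu^2/\theta^4\rceil,\qquad\theta_t=\theta2^{-t},\qquad n_0=k,\qquad n_t=D\,16^t\,n_{t-1}^2.$$
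The quantity $D\,16^{t+2}n_t$ is squared at each step, so $n_R\le(256Dk)^{2^R}$.

Let $P$ be the law of $(B,Y)$. We prove the following by induction on $R$, simultaneously for all priors, action sets, algorithms and decoders.

*Claim.* If $n\ge n_R$ and $\nu$ is a law with $\ell=\mathrm{KL}(\nu\|P)<\infty$, then
$$\mathbb E_\nu L\ \ge\ V-\Big(\theta+21\sum_{t=1}^R\theta_t\Big)-\frac{\ell}{k}\Big(\frac1\theta+4\sum_{t=1}^R\theta_t\Big). \tag{7}$$

**No rounds.** Given $\omega$, the loss is an average of independent $[0,1]$ variables and has mean at least $V$. Hoeffding's lemma gives $\ln\mathbb E_P\,e^{\theta n(V-L)}\le\theta^2n/8$. Now (3) and $n\ge k$ give (7).

For the inductive step, write $m=n_{R-1}$ and $\vartheta=\theta_R$. Then
$$\bar\mu^2m^2\le\vartheta^4n,\qquad m/n\le\vartheta,\qquad m\ge k. \tag{8}$$
Let $H=(\omega,Y_{<R})$ and $F=F_R$. Write $A_j(y)$ for the decoder's action when the last answer is $y$, suppressing $H$. Let $K$ be the kernel of Lemma 1 for $\mathcal C=F(\{0,1\}^n)$ and $\tau=\vartheta^2$. For $J\subset[n]$ define
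$$G_J(y)=\sum_{j\notin J}A_j(y)(B_j),\qquad K_J(w,dy)=\frac{e^{-\vartheta G_J(y)}K(w,dy)}{(Ke^{-\vartheta G_J})(w)}.$$
The kernel $K_J$ depends on $B$ only through the bits outside $J$.

**Step 1: rerun the last round.** Draw $(B,H)$ from $\nu$. Independently draw a uniform $m$-subset $I\subset[n]$ and a uniform $i\in I$, and put $J=I\setminus\{i\}$. Let $B^J$ be $B$ with the coordinates in $J$ set to zero. Draw
$$W\sim\mathcal N(F(B^J),I_d),\qquad W'\sim K_J(W,\cdot).$$
Nonnegativity of $\mathrm{KL}(K_J(w,\cdot)\|K(w,\cdot))$ says that
$$\vartheta\,(K_JG_J)(w)\le-\ln(Ke^{-\vartheta G_J})(w).$$

Apply Lemma 1 with $g=\vartheta G_J$, $u=F(B)$ and $u'=F(B^J)$. Take $Q$ to be the law of $Y_R$ given $(B,H)$ under $\nu$. We have $\|u-u'\|\le\bar\mu m$ and $G_J\le nL$. By the chain rule, the relative entropy in the lemma has mean at most $\ell$. Hence
$$\frac1n\mathbb E\,G_J(W')\le\mathbb E_\nu L+\frac{4\ell+2\bar\mu^2m^2}{\vartheta^3n}+17\vartheta\le\mathbb E_\nu L+19\vartheta+\frac{4\vartheta\ell}{k},$$
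where the last step uses (8).

Given $(B,H,J,W')$, the index $i$ is uniform outside $J$. Since $G_J\le n-m+1$,
$$\mathbb E\,A_i(W')(B_i)=\frac{\mathbb E\,G_J(W')}{n-m+1}\le\frac1n\mathbb E\,G_J(W')+\vartheta.$$

**Step 2: remove $B_i$ from the kernel.** Since $0\le G_J-G_I\le1$, we have $K_J\ge e^{-\vartheta}K_I$ as measures. Their total variation distance is therefore at most $\vartheta$. Thus, for $W''\sim K_I(W,\cdot)$,
$$\mathbb E\,A_i(W'')(B_i)\le\mathbb E_\nu L+21\vartheta+4\vartheta\ell/k. \tag{9}$$

**Step 3: absorb the round into the actions.** For $i\in I$ and $b\in\{0,1\}$, let $x^{i,b}$ equal $B$ outside $I$, zero on $I\setminus\{i\}$, and $b$ at $i$. Define $\bar A_i(b)$ as the mean of $A_i(W'')(b)$ when $W\sim\mathcal N(F(x^{i,b}),I_d)$ and $W''\sim K_I(W,\cdot)$. The pair $\bar A_i$ depends only on $(H,I,B_{I^c})$. The left side of (9) equals
$$\mathbb E\Big[\frac1m\sum_{i\in I}\bar A_i(B_i)\Big].$$

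For $w\in\mathbb R_+^2$ put $h_i(w)=\min_{a\in\mathcal A_i}\langle w,a\rangle$. Define the nonempty compact set
$$\mathcal A_i'=\Big\{a\in[0,1]^2:\ \langle w,a\rangle\ge\int h_i\big(w_0\varphi(z),\,w_1\varphi(z-\mu_R)\big)\,dz\ \text{ for all }w\in\mathbb R_+^2\Big\}.$$
The two means $F(x^{i,0})$ and $F(x^{i,1})$ are at most $\mu_R$ apart. So $W$ can be simulated from one observation $\mathcal N(\mu_Rb,1)$. Hence $\bar A_i$ is the risk vector of a randomized rule that sees this observation and acts in $\mathcal A_i$. Integrating the definition of $h_i$ shows that $\bar A_i\in\mathcal A_i'$.

If bit $i$ has prior $(\pi_0,\pi_1)$, its Bayes loss is
$$v_i=\int h_i\Big(\pi_0\prod_{t\le R}\varphi(z_t),\ \pi_1\prod_{t\le R}\varphi(z_t-\mu_t)\Big)\,dz.$$
By Fubini's theorem, the Bayes loss for $\mathcal A_i'$ over the first $R-1$ rounds is at least $v_i$.

**Step 4: induct.** Condition on $(I,B_{I^c})$. Under $P$, the pair $(B_I,H)$ is then generated by an $(R-1)$-round Gaussian algorithm on $m$ independent bits. The family $(\bar A_i)_{i\in I}$ is a decoder for it, with action sets $\mathcal A_i'$.

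By the chain rule, the conditional law of $(B_I,H)$ under $\nu$ has relative entropy at most $\ell$ on average. Also $\mathbb E[\frac1m\sum_{i\in I}v_i]=V$. Apply the induction hypothesis conditionally, average, and combine with (9). This proves (7).

**The tail bound.** Inequality (7) implies $\mathbb E_\nu L\ge V-22\theta-2\ell/(\theta k)$. Let $\nu$ be the law of $(B,Y)$ given $\mathcal E$, so that $\ell\le\ln(1/\Pr[\mathcal E])$. Take
$$\theta=\eta/44,\qquad k=\lfloor n^{1/2^R}/(256D)\rfloor.$$
Then $\ell\ge\eta^2k/176$, which also holds trivially when $k=0$. Finally use $D\le2\bar\mu^2/\theta^4$, $176\cdot512\cdot44^4<10^{12}$ and $e^{1/176}<2$. ∎

### B.3 Proof of Lemma 2

**The race.** Fix $x$. The variables $E_y/P_x(y)$ are independent exponentials whose rates sum to one. Their minimizer $y^*$ has law $P_x$, and their minimum $T_0$ is a standard exponential independent of $y^*$.

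Given $y^*$, consider any set of other candidates, with total $P_x$-mass $w$. By memorylessness, its minimum is $T_0+T_1/w$, where $T_1$ is an independent standard exponential. So $y^*$ leads this set by at least $g$ with probability
$$\frac1{1+w(e^g-1)}. \tag{10}$$
Taking $w\le1$ proves the first assertion.

**The algorithm.** Put
$$g_t=a2^{t+2}u^{2^t},\qquad m_t=\lceil e^{2g_t}\rceil,\qquad\lambda_t^2=\frac{12g_t}{g_{t-1}^2}=\frac{12}{a2^t}.$$
Then $g_0=g\ge8$, $g_t\ge4g_{t-1}$ and $g_R\ge n$. Draw independent public uniform hash functions $\psi_t:\{0,1\}^n\to[m_t]$.

Start with the candidate set $C=\{0,1\}^n$. In round $t$, ask the query whose $j$-th coordinate, for $j\in[m_t]$, is
$$\lambda_t\,\mathrm{clip}_{[0,\,g_{t-1}]}\Big(\max_{y\in C,\ \psi_t(y)=j}s_y(x)-\max_{y\in C,\ \psi_t(y)\ne j}s_y(x)\Big).$$
Here $\max\emptyset=-\infty$, and the query is zero if $C$ is empty. Keep the candidates whose hash is the index of the largest noisy coordinate. After round $R$, output a remaining candidate, or any string if none remains.

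Each coordinate has sensitivity at most $2\varepsilon\lambda_t$, and at most one coordinate is nonzero at any input. So the squared sensitivity is at most $8\varepsilon^2\lambda_t^2=96\varepsilon^22^{-t}/a$, for every history.

**Correctness.** Let $C_t$ be the set of candidates that share their first $t$ hashes with $y^*$. There are three ways to fail.

- The lead of $y^*$ within $C_t$ is below $g_t$, for some $t\ge1$. The expected mass of $C_t\setminus\{y^*\}$ is at most $1/m_t$. By (10), this has probability at most $e^{g_t}/m_t\le e^{-g_t}$.
- Round $t$ starts from $C_{t-1}$ with a lead of at least $g_{t-1}$, but picks the wrong hash. The query then equals $\lambda_tg_{t-1}$ at $\psi_t(y^*)$ and zero elsewhere. So this has probability at most $(m_t-1)e^{-\lambda_t^2g_{t-1}^2/4}\le e^{-g_t}$.
- $C_R\ne\{y^*\}$. This has probability at most $2^n/m_R\le e^{-g_R}$.

If $\mathrm{gap}(x)\ge g$ and none of these occurs, then $\hat y=y^*$. Their total probability is at most $3\sum_{t\ge1}e^{-4^tg}\le4e^{-4g}$. ∎

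### B.4 Proof of Theorem 1

The upper bound is Proposition 1 with $\mathcal E=\{L\le V-\eta\}$, since $\bar\mu\le\max(1,\mu)$.

For the lower bound, fix $\zeta\in(0,1)$ and choose $\varepsilon$ with $1/(1+e^\varepsilon)\le\zeta/2$. By Markov's inequality, $d_H(y^*,x)\le\zeta n$ with probability at least $1/2$.

Apply Lemma 2 with $a=\max(1,96\varepsilon^2/\mu^2)$ and $u=2n^{1/2^R}$. Its squared sensitivities sum to at most $\mu^2$, and we may raise the declared schedule to get equality. For every $x$,
$$\Pr[d_H(\hat y,x)\le\zeta n]\ \ge\ \tfrac12e^{-g}-4e^{-4g}\ \ge\ e^{-2g}=\exp\!\big(-16a\,n^{1/2^R}\big). \tag{11}$$
Take $\zeta=V-\eta$ and guess $\hat y$. ∎

### B.5 Proof of Theorem 2

Put $\theta=\eta/6$, $M=1/\theta$ and $\Lambda=M/(1-q)$. Define
$$h(s)=\min_{a\in\mathcal A}\big(a(1)+s\,a(0)\big),\qquad s\ge0.$$
This function is concave, nondecreasing and 1-Lipschitz. It takes values in $[0,1]$ because $(0,1)\in\mathcal A$.

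**Step 1: likelihood ratios.** Call $j$ a member if $B_j=1$. For a member $j$, let $\rho_j$ be the density of $Y$ under $B$ with bit $j$ set to zero, divided by its density under $B$. By Bayes' rule,
$$\rho_j=\prod_t\chi_{j,t},\qquad\chi_{j,t}=\frac{\Pr[X_{t,j}=0\mid B,\omega,Y_{\le t}]}{1-q}.$$
Let $\chi_t^*$ be the corresponding factors in the base channel with input $b=1$. They are independent with mean one, and $V=\frac12\mathbb E\,h(\prod_t\chi_t^*)$.

Define $h_R=h$ and
$$h_{t-1}(s)=\mathbb E\,h_t\big(\min(M,s\chi_t^*)\big).$$
Every $h_t$ has the properties listed for $h$. By the maximal inequality for nonnegative martingales, the running product of the $\chi_t^*$ exceeds $M$ with probability at most $\theta$. So $h_0(1)\ge2V-\theta$.

Put $s_{j,0}=1$ and $s_{j,t}=\min(M,s_{j,t-1}\chi_{j,t})$. Define
$$U_t=\frac1n\sum_{j:B_j=1}h_t(s_{j,t}),\qquad\Psi=\frac1n\sum_{j:B_j=1}h(\rho_j).$$
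Then $\Psi\ge U_R$. By Hoeffding's inequality for the number of members, $U_0\ge V-2\theta$ except with probability $e^{-2\theta^2n}$.

**Step 2: no round lowers $U_t$ much.** Condition on $(B,\omega,Y_{<t})$. Round $t$ is then a one-round Gaussian algorithm, without sub-sampling, on the independent bits $X_{t,j}$. For a member $j$, put
$$g_j(p)=h_t\big(\min(M,\ s_{j,t-1}\,p/(1-q))\big),\qquad p\in[0,1].$$
This function is concave and $\Lambda$-Lipschitz, with values in $[0,1]$. It is the lower envelope of supporting lines whose endpoint values lie in $[0,1+\Lambda]\subset[0,2\Lambda]$. Hence the compact set
$$\mathcal A_j=\big\{a\in[0,1]^2:\ 2\Lambda\big(p\,a(0)+(1-p)a(1)\big)\ge g_j(p)\text{ for all }p\in[0,1]\big\}$$
has Bayes loss exactly $g_j(p)/(2\Lambda)$ when the bit is zero with probability $p$. Give non-members the single action $(0,0)$.

In this game, the Bayes decoder has expected loss $U_t/(2\Lambda)$ given $Y_t$. By the definition of $h_{t-1}$, the average Bayes loss over the one-round base channel is $U_{t-1}/(2\Lambda)$. The event $\{U_t\le U_{t-1}-\theta/R\}$ is determined by $Y_t$. So Proposition 1, with one round, bounds its probability by $2e^{-N}$, where
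$$N=10^{-12}\Big(\frac{\theta^2(1-q)}{2R}\Big)^6\bar\mu^{-2}\sqrt n\ \le\ \theta^2n.$$
A union bound gives
$$\Pr[\Psi<V-3\theta]\le(2R+1)e^{-N}. \tag{12}$$

**Step 3: pass to the decoder.** Let
$$w=w(B,Y)=\exp\big(-\theta n\,(L-V+6\theta)_+\big).$$
This weight equals one on $\{L\le V-\eta\}$. Changing one bit of $B$ with $Y$ fixed changes it by a factor of at most $e^\theta$. Let $w_j$ be its value with bit $j$ set to zero. Pairing the two values of each bit gives
$$\mathbb E[wL]=\frac1n\sum_j\mathbb E\big[\mathbf 1_{B_j=1}\big(wA_j(1)+\rho_jw_jA_j(0)\big)\big]\ge e^{-\theta}\,\mathbb E[w\Psi].$$
Since $0\le\Psi\le1$ and $w\le1$, (12) yields
$$\mathbb E[wL]\ge(V-4\theta)\,\mathbb Ew-(2R+1)e^{-N}.$$

On the other hand, $w\le e^{-\theta^2n}$ whenever $L>V-5\theta$, and $L-V+5\theta\le2$. So
$$\mathbb E[wL]\le(V-5\theta)\,\mathbb Ew+2e^{-N}.$$
Comparing the two bounds gives $\mathbb Ew\le(2R+3)e^{-N}/\theta\le30R\,e^{-N}/\eta$. This is the claimed upper bound.

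**Optimality.** Let $V_\infty$ be the Bayes loss when $(b\xi_t)_{t\le R}$ is observed without noise. Under $b=1$, the noiseless likelihood ratio takes only the values $0$ and $(1-q)^{-R}$. The noisy ratio has the same mean and lies strictly between them. For the filtering actions, $h(s)=\min(1,s,\kappa(1+s))$ is concave and not affine on this interval. It therefore lies strictly above its chord in the interior, so $V_\infty<V$.

Fix $\eta<V-V_\infty$ and put $\zeta=(V-V_\infty-\eta)/(R+1)$. In each round, apply the one-round case of Lemma 2 to $X_t$, with fresh coins and with $a$ large enough for $\mu_t$. Condition on $B$ and the batches. By (11), all $R$ batches are recovered with at most $\zeta n$ errors each, with probability at least $e^{-C'\sqrt n}$.

Apply the noiseless Bayes rule to the recovered batches. For large $n$, its loss on the true batches is at most $V_\infty+\zeta$ with probability at least $1/2$. Recovery errors add at most $R\zeta$. So $L\le V-\eta$ with probability at least $\frac12e^{-C'\sqrt n}$. ∎

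### B.6 Proof of Theorem 3

**Part 1.** Put $\eta'=(\mathrm{err}(\mu)-\mathrm{err}(\mu+\eta))/2$. By (2) and (5), for large $n$ the event $\hat\mu>\mu+\eta$ implies $L\le V-\eta'$. The hypothesis says that $n^{1/2^R}\to\infty$, so Theorem 1 applies.

**Part 2.** Here $n^{1/2^R}\le e$. Use (11) with $\zeta<\mathrm{err}(\mu+2\eta)$, release any $r$ coordinates of $\hat y$, and apply (2).

**Part 3.** Fix $\delta>0$. We find $\eta>0$ with $\liminf_n S_{n,R}(\eta)\ge1-\delta$.

*Parameters.* Let $a=256$ and $g=4au$. Choose the constant $u\ge e$ so large that
$$\exp(-e^g/2)+10e^{-g}\le\delta.$$
Put $m=\lceil e^{3g}\rceil$ and $R'=\lceil\log_2\ln n\rceil$. Set $\varepsilon_j^2=2^{j-m}\varepsilon^2$ for $1\le j\le m$, where $\varepsilon\in(0,\mu]$ is a small constant chosen below. Trial $j$ has its own public race with parameter $\varepsilon_j$, winner $y_j^*$ and lead $\mathrm{gap}_j$.

The schedule is fixed in advance:
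$$\mu_j^2=\varepsilon_j^2/16\quad(j\le m),\qquad\mu_{m+t}^2=\tfrac38\,\varepsilon^22^{-t}\quad(t\le R').$$
One last round receives the rest of $\mu^2$. For large $n$ we have $m+R'+1\le R$, and any further rounds get sensitivity zero.

*The algorithm.* In round $j\le m$, if no earlier trial has passed, ask $\lambda\min(\mathrm{gap}_j(x),2g)$ with $\lambda^2=32/g$. Its squared sensitivity is at most $4\varepsilon_j^2\lambda^2\le\varepsilon_j^2/16$. The trial passes if the answer exceeds $\frac32\lambda g$.

Let $J$ be the first trial to pass. In rounds $m+1,\dots,m+R'$, run Lemma 2 on race $J$, which fits the schedule. The tests performed and this procedure together use squared sensitivity at most
$$\tfrac18\varepsilon_J^2+\tfrac38\varepsilon_J^2=\tfrac12\varepsilon_J^2.$$
In the rounds after $J$, use the unused budget to append coordinates $\sigma_tx$ to the queries. Choose the $\sigma_t$, as a function of $J$, so that
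$$\sum_t\sigma_t^2=s_J:=\mu^2-\varepsilon_J^2/2.$$
If no trial passes, ask zero queries from then on. The schedule is respected on every history.

*The algorithm finds $y_J^*$.* Define all $m$ tests and all $m$ runs of Lemma 2 on one probability space, whether or not they are executed. Given $B$, the tests are independent, and each passes with probability at least $e^{-2g}/2$. So none passes with probability at most $\exp(-e^g/2)$.

A trial with $\mathrm{gap}_j<g$ passes with probability at most $e^{-\lambda^2g^2/8}=e^{-4g}$. By Lemma 2 and a union bound, the probability that some trial passes and its winner is not recovered is at most $5me^{-4g}\le10e^{-g}$. Thus, with probability at least $1-\delta$, the index $J$ exists and $\hat y=y_J^*$.

*The attack.* For canary $i$, take the log-likelihood ratio of its appended coordinates and add $\varepsilon_J(2\hat y_i-1)$. Guess by the sign, and release the $r$ largest absolute values.

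For each fixed $j$, let $T_j$ be the error count of this rule computed from $y_j^*$ and the coefficients $\sigma_t$ prescribed for $J=j$. We do not condition on $J$ here. The signed scores defining $T_j$ are i.i.d. Each is the sum of an $\mathcal N(s_j/2,s_j)$ variable and an independent $\Delta\in\{\pm\varepsilon_j\}$ with
$$\mathbb E\Delta=\varepsilon_j\tanh(\varepsilon_j/2)=\varepsilon_j^2/2+O(\varepsilon_j^4).$$

The c.d.f. $G_s$ of $\mathcal N(s/2,s)$ satisfies $\partial_sG_s=\frac12(G_s''-G_s')$. By Taylor's theorem, the signed scores have c.d.f.
$$\mathbb E\,G_{s_j}(x-\Delta)=G_{s_j+\varepsilon_j^2}(x)+O(\varepsilon_j^3).$$
The error is uniform in $x$, and its constant depends only on $\mu$.

The limit in (1) is 1-Lipschitz in $G$ for the supremum norm. Indeed, suppose $\|G-\tilde G\|_\infty\le\epsilon$ and, by symmetry, that the thresholds satisfy $z\ge\tilde z$. Then $G(-z)\le\tilde G(-\tilde z)+\epsilon$ and $1-G(z)\le1-\tilde G(\tilde z)+\epsilon$. Both pairs of tails sum to $\gamma$, so the two limits differ by at most $\epsilon$.

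Consequently $T_j/n$ converges in probability to
$$e_j=\mathrm{err}\Big(\sqrt{\mu^2+\varepsilon_j^2/2}\Big)+O(\varepsilon_j^3).$$
Since $\mathrm{err}'(\mu)<0$, we can choose $\varepsilon$ so small that $e_j<\mathrm{err}(\mu)$ for all $j\le m$. Pick $\eta>0$ with $\max_je_j<\mathrm{err}(\mu+2\eta)$.

The number $m$ does not depend on $n$, so all $m$ convergences hold together. With probability at least $1-\delta$ we have $T=T_J$. By (2), $\hat\mu\ge\mu+2\eta$ with probability at least $1-\delta-o(1)$. ∎
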